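# The Price of Narrow Bands: Nuclear-Norm Limits for Context-Gated Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Additive Experts (NAEs) explain a model with interactions through one plot per feature. Each plot shows a band that is guaranteed to contain the feature's contribution, and it is informative only if that band is narrow. We show that the total width of the bands is governed by the nuclear norm of the model's pairwise interaction matrix. With $n$ independent features and $K=n^{o(\log n)}$ experts per feature, the width is at least this norm divided by $n^{o(1)}$, whatever the encoders and however large the weights. For Gaussian features and affine gates the divisor is $O(\log K)$ for every $K$, and this is optimal. In particular, there is a pairwise model of unit variance that two experts fit, yet any polynomial number of experts leaves width $n^{1/2-o(1)}$. Constant width is attainable with $e^{O(\sqrt n)}$ experts. The main proof shows that the winning expert of a gate can be found with little communication across almost every dyadic cut of the features. It also gives a superpolynomial average-case lower bound for nearest-neighbor classifiers.

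## 1 INTRODUCTION

A generalized additive model (GAM) is easy to read because its prediction is a sum of $n$ curves (Lou et al., 2012; Agarwal et al., 2021). Adding pairwise terms improves the fit, but leaves up to $\binom n2$ surfaces to inspect (Lou et al., 2013). Can a model have the accuracy of interactions and still be explained by $n$ plots?

Xiong, Sinha and Zhang (2026) propose Neural Additive Experts for this purpose. Each feature has $K$ curves, mixed by a gate that sees all features. The lowest and highest curves enclose the feature's contribution in every context. Their theory addresses which functions can be represented and what happens under a large penalty. Their experiments show that narrowing the bands eventually costs accuracy. This leaves open how wide the bands must be at a given accuracy, and whether more experts or better encoders can narrow them.

In this work, we show that the relevant quantity is the nuclear norm of the interaction matrix. The standard deviation of the interactions is proportional to its Frobenius norm, which can be $\sqrt n$ times smaller. The bands can therefore be far wider than the effects they enclose, and no polynomial number of experts prevents this.

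Our contributions are the following:

- **A lower bound for the full architecture** (Theorem 1). It holds for arbitrary encoders, unbounded weights and any independent features. With $n^{o(\log n)}$ experts, the width is at least $n^{-o(1)}$ times the nuclear norm.
- **The sharp trade-off for affine gates** (Theorems 2 and 3). For Gaussian features, $K$ experts gain a factor of order $\log K$ over the nuclear norm, until the width reaches the Frobenius norm.
- **A structure theorem for gates** (Lemma 2). It drives Theorem 1 and yields what is, to our knowledge, the first superpolynomial lower bound for approximating an explicit function by nearest-neighbor rules on the uniform Boolean cube (Corollary 2).

## 2 NEURAL ADDITIVE EXPERTS AND THEIR BANDS

### 2.1 Gates and Experts

Let $X_1,\dots,X_n$ be independent features, and let $n,K\ge2$. A *score* is a measurable additive function $S(x)=\sum_j S_j(x_j)$. A *gate* is the softmax $r_k=e^{S_k}/\sum_l e^{S_l}$ of $K$ scores. It is *affine* if its scores are affine in $x$. An NAE has one gate per feature and predicts

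$$
\hat y(x)=\omega_0+\sum_{i=1}^n o_i(x),\qquad o_i(x)=\sum_{k=1}^K r_{ik}(x)\,g_{ik}(x_i),
$$

with square-integrable experts $g_{ik}$. This includes the densely routed model of Xiong et al. (2026) for every choice of encoders and latent dimension.

### 2.2 Total Band Width

The band of feature $i$ has width $w_i(x_i)=\max_k g_{ik}(x_i)-\min_k g_{ik}(x_i)$. From the $n$ bands, a reader can locate the prediction within an interval of length $\sum_i w_i(x_i)$. We measure the explanation by its *total width*

$$
W=\sum_{i=1}^n\|w_i\|_2 ,
$$

where $\|\cdot\|_2$ is the root mean square under the feature distribution. A GAM has $W=0$.

### 2.3 The Interaction Matrix

Fix centered test functions $\psi_j=\psi_j(X_j)$ with $\mathbb E e^{\lambda\psi_j}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. Any centered function bounded by $1$ qualifies. The *interaction matrix* $\mathcal H(f)$ has zero diagonal and entries

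$$
\mathcal H(f)_{jl}=\mathbb E[f\,\psi_j\psi_l]\qquad(j\ne l).
$$

It vanishes on additive functions. We write $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values, and $\|\cdot\|_F$ for the Frobenius norm. Bessel's inequality gives

$$
\|\mathcal H(f)\|_F\le\sqrt2\,\|f\|_2. \tag{1}
$$

For standard Gaussian or uniform $\pm1$ features we always take $\psi_j=X_j$. The pairwise model $\sum_{j<l}H_{jl}x_jx_l$ then has interaction matrix $H$.

## 3 THEORETICAL ANALYSIS OF BAND WIDTH

We first reduce the problem to a single gate. We then treat arbitrary gates, followed by affine ones. Complete proofs are in Appendix A. The letters $C$ and $c$ denote positive absolute constants, and we write

$$
D=\lceil\log_2 n\rceil,\qquad \binom D{<T}=\sum_{t<T}\binom Dt .
$$

**Model classes.** A *gated function* is $h=\sum_k\gamma_k r_k$, where $r$ is a gate and the $\gamma_k\in[-1,1]$ are constants. Its *hard* version is $\gamma_{J(x)}$, where the *winner* $J(x)$ is the smallest index maximizing $S_k(x)$.

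### 3.1 Reduction to one gate

**Lemma 1 (From gates to bands).** If every gated function satisfies $\|\mathcal H(h)\|_*\le\Lambda$, then every NAE satisfies $\|\mathcal H(\hat y)\|_*\le(\Lambda/2+1)W$. The same implication holds within the class of affine gates. In all cases, $\|\mathcal H(\hat y)\|_F\le W/\sqrt2$.

*Proof sketch.* Once $x_i$ is fixed, $o_i$ is the midpoint of its band plus $w_i/2$ times a gated function. ∎

### 3.2 Arbitrary encoders and weights

Sensitivity arguments do not control a gate, since a hard gate with $n+1$ scores computes parity. We use communication instead.

Place any subset of the features at the leaves of a complete binary tree of depth $D$, and fill unused leaves with constant dummy features. Identify a node $A$ with the set of features below it. Let $A^+$ be its parent, and let $\bar A$ be the set of all features outside $A$, including those not in the tree.

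**Lemma 2 (The winner is cheap across almost every cut).** Fix $K$ scores and an integer $1\le T\le D$. There are functions $J_A(x)\in[K]$, one for each node, with the following properties.

1. Two parties holding $x_A$ and $x_{\bar A}$ can compute $J_A$, and also $J_{A^+}$ if $A$ is not the root, by a deterministic protocol with at most $b=C\ln^6(nK)\,K^{2/T}$ bits.
2. With probability at least $1-2^{-D-1}$, at most $(D+1)\binom D{<T}$ nodes have $J_A(X)\ne J(X)$.

*Proof sketch.* Split a node into halves $B$ and $B'$. Sample $m$ candidate experts and find the best of them. Only about a $1/m$ fraction of the candidates beat this leader.

Now consider the part of the winner's advantage over the leader that comes from $B$. If it lies in the top $\theta$ quantile of its distribution, the holder of $x_B$ can put the winner on a short list, since few experts are that lucky. Otherwise, the winner still beats the leader with probability at least $\theta$ when $x_B$ is redrawn. The holder of $x_{B'}$ can list the experts with that property, and they form about a $1/(m\theta)$ fraction.

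With $m\approx\theta^{-2}$, the list shrinks by a factor of about $\theta$ across at least one of the two cuts. Few paths down the tree see fewer than $T$ such reductions. ∎

**Theorem 1 (Width bound for all NAEs).** For any independent features, any NAE with $K$ experts per feature, and any integer $1\le T\le D$,

$$
\|\mathcal H(\hat y)\|_*\;\le\;C\ln^7(nK)\;K^{2/T}\binom D{<T}\;W .
$$

In particular, if $K=n^{o(\log n)}$, then $W\ge n^{-o(1)}\|\mathcal H(\hat y)\|_*$.

*Proof sketch.* A gated function is an average of hard ones. For each row of its interaction matrix, telescope the approximations $\gamma_{J_A}$ along the path to that row's leaf. Each difference has a short protocol, so it is constant on few product sets. Each product set contributes a matrix of rank one. By Lemma 2, few of the differences are nonzero at a typical input. ∎

### 3.3 The sharp trade-off for affine gates

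**Theorem 2 (Logarithmic gain).** For standard Gaussian features, every NAE with affine gates satisfies

$$
\|\mathcal H(\hat y)\|_*\le(4\ln K+1)\,W .
$$

*Proof sketch.* Each gate weight is log-concave, so conditioning on an expert can only shrink the covariance. By the law of total variance, the average shrinkage equals the covariance of the conditional means. Its trace is at most $2\ln K$. ∎

For a symmetric matrix $H$, let $f_H(x)=\frac12(x^\top Hx-\operatorname{tr}H)$. Under Gaussian features, $\|f_H\|_2=\|H\|_F/\sqrt2$.

**Theorem 3 (Matching construction).** Let the features be standard Gaussian, $0<\varepsilon\le1$ and $K\ge(10/\varepsilon)^8$. For every symmetric $H$ there is an NAE with affine gates such that

$$
\|\hat y-f_H\|_2\le\varepsilon\|f_H\|_2,\qquad W\le\frac{32}{\varepsilon}\Big(\|H\|_F+\frac{\|H\|_*}{\ln K}\Big).
$$

*Proof sketch.* With random affine scores, one gate approximates a centered positive quadratic form in $\ln^2K$ variables. Divide the eigendirections of $H$ into groups of this size. ∎

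### 3.4 The accuracy–width frontier

Let the features be standard Gaussian, and let $H$ have zero diagonal with $\|f_H\|_2=1$. Let $W_K(\varepsilon)$ be the infimum of $W$ over NAEs with $\|\hat y-f_H\|_2\le\varepsilon$, and let $W_K^{\rm aff}(\varepsilon)$ be the same infimum for affine gates. Define

$$
\nu(\varepsilon)=\min\{\|H'\|_*:\ H'\text{ symmetric},\ \|H'-H\|_F\le\sqrt2\,\varepsilon\}.
$$

**Corollary 1 (Frontier).** For $0<\varepsilon\le\frac12$ and $K\ge(30/\varepsilon)^8$,

$$
c\Big(1+\frac{\nu(\varepsilon)}{\ln K}\Big)\le W_K^{\rm aff}(\varepsilon)\le\frac C\varepsilon\Big(1+\frac{\nu(\varepsilon/2)}{\ln K}\Big).
$$

If also $K=n^{o(\log n)}$, then $n^{-o(1)}\nu(\varepsilon)\le W_K(\varepsilon)\le W_K^{\rm aff}(\varepsilon)$.

*Proof.* By (1), an NAE with error at most $\varepsilon$ has $\|\mathcal H(\hat y)\|_*\ge\nu(\varepsilon)$ and $\|\mathcal H(\hat y)\|_F\ge1/\sqrt2$. The lower bounds follow from Lemma 1 and Theorems 1 and 2. For the upper bound, apply Theorem 3 with accuracy $\varepsilon/3$ to a matrix attaining $\nu(\varepsilon/2)$. ∎

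## 4 CONSEQUENCES ON A SYNTHETIC MODEL

### 4.1 Easy to Fit, Costly to Explain

Let $n=2d$, take standard Gaussian features, and consider the unit-variance model

$$
f^\star(x)=\frac1{\sqrt d}\sum_{i=1}^d x_i\,x_{d+i}.
$$

Two experts fit it, by the product construction of Xiong et al. (2026). Give feature $i\le d$ the experts $\pm4x_i/\sqrt d$ and the scores $\pm x_{d+i}/4$, so that $o_i=4x_i\tanh(x_{d+i}/4)/\sqrt d$. Since $|\tanh y-y|\le y^2$, the error is at most $\sqrt3/4<\frac12$. The width is $8\sqrt d$.

For the converse, let $U$ be the permutation matrix that swaps each $i\le d$ with $d+i$. Every square-integrable $f$ satisfies

$$
\|\mathcal H(f)\|_*\ge\langle U,\mathcal H(f)\rangle=2\sqrt d\;\mathbb E[ff^\star]. \tag{2}
$$

An NAE with error at most $\frac12$ therefore has $\|\mathcal H(\hat y)\|_*\ge\sqrt d$. The matrix $\mathcal H(f^\star)=U/\sqrt d$ has Frobenius norm $\sqrt2$ and nuclear norm $2\sqrt d$. Section 3 now gives Table 1.

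**Table 1:** Smallest total width of an NAE that fits $f^\star$ with error at most $\frac12$.

| Gates | Experts per feature | Smallest width |
|---|---|---|
| Arbitrary | $2\le K\le n^{o(\log n)}$ | $n^{1/2-o(1)}$ |
| Affine | any $K\ge2$ | $\Theta(1+\sqrt n/\ln K)$ |
| Either | $K\ge e^{\sqrt n}$ | $\Theta(1)$ |

The last row shows that narrow bands exist for this model. The first shows that polynomially many experts do essentially no better than two. That row also holds for uniform $\pm1$ features, by the same argument. These are limits of the model class, so no training objective or penalty weight avoids them.

### 4.2 Sparse Routing

Suppose each gate keeps only its $\kappa$ largest scores, with ties broken by index. Create an expert with curve $g_{ik}$ for each pair $(I,k)$ with $k\in I\subseteq[K]$ and $|I|=\kappa$. Give it the score

$$
M\sum_{l\in I}S_l-\sqrt M\sum_{l\in I}l+S_k .
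$$

As $M\to\infty$, this dense NAE converges pointwise to the sparse one, and it has the same bands. By dominated convergence, Theorems 1 and 2 hold for top-$\kappa$ routing with $K$ replaced by $K^\kappa$. DiCicco et al. (2024) use the same subset device for $\kappa$-nearest neighbors.

### 4.3 Nearest-Neighbor Classifiers

A nearest-neighbor rule with $K$ prototypes in $\mathbb R^n$ is a hard gated function with affine scores.

**Corollary 2 (Average-case lower bound).** For large $n$, a nearest-neighbor rule that agrees with $\operatorname{sign}f^\star$ on $95\%$ of $\{\pm1\}^n$ has at least $n^{c\log n}$ prototypes. The same holds for every $\pm1$-valued hard gated function.

*Proof.* Since $\mathbb E(f^\star)^4\le3$, Hölder's inequality gives $\mathbb E|f^\star|\ge1/\sqrt3$. The rule $h$ thus has $\mathbb E[hf^\star]\ge1/\sqrt3-2\sqrt{0.05}>1/8$. By (2), $\|\mathcal H(h)\|_*\ge\sqrt d/4$. If $\ln K\le\alpha D^2$ for a small enough constant $\alpha$, this contradicts (7) and (8) in Appendix A. ∎

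## 5 RELATED WORK

### 5.1 Additive Models with Interactions

NAEs, their bands and the two-expert product construction are due to Xiong et al. (2026). Gkolemis et al. (2026) also give each feature several curves, selected by readable regions. Refaeli et al. (2026) show that interactions make minimal sufficient explanations of neural additive models computationally hard. Our bounds concern the precision of the displayed explanation and use no complexity assumption.

### 5.2 Mixtures of Experts and Nearest Neighbors

Softmax gating goes back to Jacobs et al. (1991). Usami et al. (2026) prove an exponential lower bound for exactly fusing several softmax heads into one. Here the model is a sum of $n$ gates and may make constant mean squared error.

On the Boolean cube, hard gated classifiers are the min-plus threshold functions of Hansen and Podolskii (2015). Exponential lower bounds for their *exact* representations, and for nearest-neighbor rules, follow from sign-rank (Hajnal et al., 2022; DiCicco et al., 2024). That method does not tolerate errors on a constant fraction of inputs. The sensitivity bound of Kane (2014) applies to a single polytope, whereas a gate partitions the space into many.

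### 5.3 Gaussian Geometry and Communication

The closest predecessor of Theorems 2 and 3 is the work of De, Nadimpalli and Servedio (2023). They show that a polytope with $K$ facets has convex influence $O(\log K)$, and that approximating a Gaussian ball takes $2^{\Theta(\sqrt n)}$ facets, building on Nazarov (2003). Convex influence is a trace of second-order coefficients. Theorem 2 bounds the nuclear norm, over all cells of a gate at once. A related nuclear-norm estimate for log-concave weights appears in arXiv:2612.39623. Theorem 3 uses the positive random features of Choromanski et al. (2021).

The proof of Theorem 1 borrows three ideas. Rounding partial sums follows the monotone branching programs of Meka and Zuckerman (2013). Pruning by the best of a random sample follows Clarkson (1995). Bounding a protocol one product set at a time is standard; see Girish et al. (2023). The new step is the dichotomy between the two halves of a node and its iteration down the tree.

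## 6 CONCLUSION

The bands of an NAE pay for pairwise interactions in nuclear norm, and additional experts reduce this cost only slowly. A model can therefore be accurate with two experts and still need superpolynomially many to have narrow bands.

The results assume independent features. For arbitrary encoders we prove that constant width on $f^\star$ needs $n^{\Omega(\log n)}$ experts, while the $e^{\Omega(\sqrt n)}$ bound is proved only for affine gates. Whether the factor in Theorem 1 can be made polylogarithmic in $nK$ remains open.

# Supplementary Materials

## A PROOFS FOR SECTION 3

We write $\psi_A=(\psi_j)_{j\in A}$ and $|\cdot|$ for the Euclidean norm. We use three standard facts.

**Conditioning.** For a unit vector $u$, the variable $Z=\langle u,\psi_A\rangle$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$, and hence $\mathbb Ee^{Z^2/4}\le\sqrt2$. By Jensen's inequality, for an event $E$ of probability $\pi>0$,

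$$
\big|\mathbb E[\psi_A\mid E]\big|^2\le2\ln\frac1\pi,\qquad \mathbb E[Z^2\mid E]\le4\ln\frac2\pi. \tag{3}
$$

The same holds after reweighting by a function with values in $[0,1]$ and mean $\pi$.

**Small probabilities.** For $0\le\pi\le1$ and $M\ge1$,

$$
\pi\ln(1/\pi)\le\pi\ln M+1/M. \tag{4}
$$

**Adapted events.** Let $E_1,\dots,E_m$ be adapted to a filtration. Let $N$ be the number that occur, and let $\Sigma$ be the sum of their conditional probabilities given the past. Then

$$
\mathbb P(N\ge2\Sigma+\tau)\le e^{-\tau},\qquad \mathbb P(\Sigma\ge2N+2\tau)\le e^{-\tau}. \tag{5}
$$

Indeed, successive conditioning gives $\mathbb Ee^{N-(e-1)\Sigma}\le1$ and $\mathbb Ee^{(1-1/e)\Sigma-N}\le1$, and Markov's inequality applies.

### A.1 Proof of Lemma 1

Let $a_i(x_i)$ be the midpoint of band $i$. Then

$$
o_i=a_i+\tfrac12w_ih_i,\qquad h_i=\sum_k r_{ik}(x)\gamma_{ik}(x_i),\qquad|\gamma_{ik}|\le1 .
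$$

Since $\mathcal H(a_i)=0$ and $|h_i|\le1$, inequality (1) gives $\|\mathcal H(\hat y)\|_F\le W/\sqrt2$.

Fixing $x_i=\xi$ turns $h_i$ into a gated function $h_i^\xi$, whose gate is affine if the original one is. With $e_i$ the $i$-th basis vector,

$$
\mathcal H(o_i)=\tfrac12\,\mathbb E_\xi\big[w_i(\xi)\,\mathcal H(h_i^\xi)\big]+e_iv^\top+ve_i^\top,
$$

where $v_i=0$ and $v_j=\frac12\mathbb E[w_i\psi_ih_i\psi_j]$ for $j\neq i$. The first term has nuclear norm at most $\frac\Lambda2\|w_i\|_2$. Bessel's inequality, applied conditionally on $X_i$, gives $|v|\le\frac12\mathbb E[w_i|\psi_i|]\le\frac12\|w_i\|_2$. Summing over $i$ completes the proof. ∎

### A.2 Proof of Lemma 2

Let $P$ be the root. Put $V=2^{D+1}\le4n$, which bounds the number of nodes. Say that $k$ *beats* $l$ at $x$ if $S_k(x)>S_l(x)$, or if the scores are equal and $k<l$. This is a total order with top element $J(x)$.

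Set

$$
Q=2K^2V^2,\qquad\theta=\frac{K^{-1/T}}{96D},\qquad\tau=C_0\ln(nK),\qquad m=\lceil\tau/\theta^2\rceil .
$$

Choose the absolute constant $C_0$ large enough that $e^\tau\ge\max(m,8V^2D)$.

**Step 1: Rounding the comparisons.** For any real random variable $Y$, there is a nondecreasing map $\rho$ with at most $2Q$ values such that

$$
\mathbb P\big(\mathbf 1_I(Y)\ne\mathbf 1_I(\rho(Y))\big)\le1/Q\quad\text{for every half-line }I .
$$

To construct it, cut $\mathbb R$ at the $i/Q$ quantiles of $Y$, for $0<i<Q$. The pieces are single points and open intervals, and each open interval has probability at most $1/Q$. Send each piece to one of its points. A half-line splits at most one piece, and that piece is an open interval.

Fix $k\ne l$ and define *messages* $\sigma_A^{kl}(x_A)$ from the leaves upward. At a leaf, round that feature's term of $S_k-S_l$. At an internal node, round the sum of the children's messages. Let $c_{kl}(x)\in\{0,1\}$ be the result of testing whether $k$ beats $l$ with $\sigma_P^{kl}$ in place of the terms in $P$. Set $\sigma_A^{kk}\equiv0$ and $c_{kk}\equiv0$.

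Introduce the roundings one at a time, children before parents. When $A$ is rounded, the rest of the sum is independent of $X_A$. The test therefore changes with probability at most $1/Q$. Hence the event $G$ that all the $c_{kl}(X)$ are correct satisfies

$$
\mathbb P(G^c)\le K^2V/Q=1/(2V).
$$

By construction, for fixed $x_{\bar A}$, the bit $c_{kl}$ is a nondecreasing function of $\sigma_A^{kl}$.

An *$A$-algorithm* knows $x_{\bar A}$ and adaptively queries values $\sigma_A^{kl}(x_A)$. One such query determines both $c_{kl}(x)$ and $\sigma_{A^+}^{kl}$. For now, all algorithms share random seeds that are independent of $X$.

**Step 2: Lists and tournaments.** From the root downward, we define nonempty lists $L_A^0,\dots,L_A^T\subseteq[K]$ and a sequence $\Pi_A$ of pairs of experts. We maintain the following invariant:

> An $A$-algorithm computes these lists by adaptively querying exactly the pairs in $\Pi_A$, using only the seeds of proper ancestors of $A$.

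At the root, $\Pi_P$ is empty, $L_P^0=[K]$, and $L_P^t=\{1\}$ for $t\ge1$.

Let $A$ have children $B$ and $B'$. For each $0\le t<T$, run a separate *tournament* on $L=L_A^t$. Using fresh seeds, draw $k_0,\dots,k_m$ independently and uniformly from $L$. The first leader is $R_0=k_0$. Step $i\in[m]$ compares the pair $(k_i,R_{i-1})$. It sets $R_i=k_i$ if $c_{k_iR_{i-1}}(x)=1$, and $R_i=R_{i-1}$ otherwise.

Let $\mathcal F_i$ be generated by:

- $X_{\bar A}$ and the seeds of the proper ancestors of $A$;
- the samples $k_0,\dots,k_i$;
- the messages of both children on $\Pi_A$ and on the first $i$ pairs of this tournament.

Fix $x_{\bar A}$ and the seeds. By the invariant, each queried pair is determined by earlier messages. The inputs $(x_B,x_{B'})$ that produce a given sequence of messages therefore form a product set. Consequently, **$X_B$ and $X_{B'}$ are independent given $\mathcal F_i$**. Call their conditional laws $\mu_B^i$ and $\mu_{B'}^i$. Conditioning also on $k_{i+1}$ does not change them.

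At step $i$, write $R=R_{i-1}$. Call an expert $k\in L$

- *rare on $B$* if $\mu_B^{i-1}\{u:\sigma_B^{kR}(u)\ge\sigma_B^{kR}(x_B)\}<\theta$;
- *likely on $B$* if $\mu_B^{i-1}\{u:c_{kR}(u,x_{\bar B})=1\}\ge\theta$;
- *marked for $B$* if it is likely on $B$ or rare on $B'$.

The same definitions apply with $B$ and $B'$ exchanged. The *shortlist* $Z_B^t$ consists of the $m+1$ samples and all experts marked for $B$ in at least $m/2$ steps. Put

$$
L_B^0=[K],\qquad L_B^{t+1}=L_A^{t+1}\cup Z_B^t .
$$

Let $\Pi_B$ be $\Pi_A$ followed by the pairs of the $T$ tournaments.

A $B$-algorithm knows $x_{B'}$, so it can simulate the $A$-algorithm and the tournaments. Its answers determine all the laws $\mu_B^i$ and $\mu_{B'}^i$. Being marked for $B$ depends only on these laws, the leaders and $x_{\bar B}$. Thus the invariant holds at $B$, and likewise at $B'$.

**Step 3: One child keeps the winner.** We claim that, on $G$,

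$$
J\in L_A^t\quad\Longrightarrow\quad J\in Z_B^t\cup Z_{B'}^t. \tag{6}
$$

This is clear if $J$ was sampled. Otherwise $c_{JR}(x)=1$ at every step. Consider one step. If $J$ is rare on $B$, it is marked for $B'$. If not, the set of $u$ with $\sigma_B^{JR}(u)\ge\sigma_B^{JR}(x_B)$ has conditional probability at least $\theta$. By monotonicity, $c_{JR}(u,x_{\bar B})=1$ on this set, so $J$ is marked for $B$. Hence $J$ is marked for one of the two children in at least $m/2$ steps.

**Step 4: Shortlists are short.** Fix a tournament and a child $B$. We use $\tau\le m\theta^2$ and discard four events, each of probability at most $e^{-\tau}$.

*(a) Changes of leader.* Let $N$ count the steps with $c_{k_iR_{i-1}}(X)=1$. Condition on the ancestors' seeds and on a value of $X$ in $G$. Then $N$ counts strict records among independent draws from a totally ordered set. Breaking ties at random can only increase $N$, and makes the record indicators independent with probabilities $1/(i+1)$. Thus the conditional mean of $2^N$ is at most $(m+2)/2\le e^\tau$. Outside one discarded event, $N\le3\tau$ on $G$.

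*(b) Rare samples.* Given $\mathcal F_{i-1}$ and $k_i$, the probability that $k_i$ is rare on $B'$ at step $i$ is at most $\theta$. This event belongs to $\mathcal F_i$. By (5), outside a second event, it occurs in at most $2m\theta+\tau\le3m\theta$ steps.

*(c) Likely samples.* Use the filtration $\mathcal F_i\vee\sigma(k_{i+1},X_{B'})$. By conditional independence, $X_B$ has law $\mu_B^{i-1}$ before step $i$. If $k_i$ is likely on $B$, the leader therefore changes with conditional probability at least $\theta$. By (5) and (a), outside a third event and on $G$, the number of such steps is at most $(2N+2\tau)/\theta\le8m\theta$.

*(d) From the samples to the list.* Let $\phi_i$ be the fraction of $L$ marked for $B$ at step $i$. Given $X$, the ancestors' seeds and $k_0,\dots,k_{i-1}$, the sample $k_i$ is marked with probability $\phi_i$. By (b) and (c), this happens in at most $11m\theta$ steps. By (5), outside a fourth event,

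$$
\sum_i\phi_i\le22m\theta+2\tau\le24m\theta .
$$

It follows that $|Z_B^t|\le m+1+48\theta|L_A^t|$.

There are at most $VD$ choices of a tournament and a child. With probability at least $1-\frac1{2V}-4VDe^{-\tau}\ge1-\frac1V$, the event $G$ and all these size bounds hold. Fix seeds for which this remains true over $X$ alone, and call such inputs *good*.

For a good input, let $\ell_t=\max_A|L_A^t|$. Each $L_A^{t+1}$ is the union of $\{1\}$ and at most $D$ shortlists, so

$$
\ell_0=K,\qquad\ell_{t+1}\le3Dm+\tfrac12K^{-1/T}\ell_t .
$$

Therefore $\ell_T\le6Dm+2^{-T}\le7Dm$.

**Step 5: The protocols.** If $|L_A^T|>7Dm$, set $J_A=1$. Otherwise, scan $L_A^T$ while keeping a leader according to the bits $c_{kl}$, and let $J_A$ be the final leader. An $A$-algorithm computes $J_A$ with at most $DTm+7Dm\le8D^2m$ queries. It computes $J_{A^+}$ with at most as many again.

To obtain a protocol, let the holder of $x_{\bar A}$ name each query and announce the outputs. The holder of $x_A$ answers the queries. Each query costs $O(\ln(KQ))=O(\ln(nK))$ bits, and $m=O(\ln^3(nK)K^{2/T})$. This proves property 1.

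For a good input, let the *level* of $A$ be the largest $t$ with $J\in L_A^t$. A node of level $T$ has $J_A=J$. Levels never decrease down the tree. By (6), every internal node of level below $T$ has a child of strictly higher level. Label the edge to one such child $1$, and the other edge $0$.

The path to a node of level below $T$ has fewer than $T$ ones. Each depth thus contains at most $\binom D{<T}$ such nodes. This proves property 2. ∎

### A.3 Proof of Theorem 1

We show that every gated function, hard or soft, satisfies

$$
\|\mathcal H(h)\|_*\le C\ln^7(nK)\,K^{2/T}\binom D{<T}. \tag{7}
$$

The main inequality then follows from Lemma 1.

Let $\zeta_1,\dots,\zeta_K$ be independent standard Gumbel variables. Then $r_k(x)$ is the probability that $k$ maximizes $S_k(x)+\zeta_k$. A soft gated function is thus an average of hard ones, and we may assume $h=\gamma_J$.

For a uniformly random $P\subseteq[n]$, an off-diagonal entry lies in the block $P\times\bar P$ with probability $\frac14$. So $\mathcal H(h)$ is four times the average of these blocks, padded with zeros. It suffices to bound the nuclear norm of $\mathbb E[h\,\psi_P\psi_{\bar P}^\top]$ for each fixed $P$.

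Apply Lemma 2 to a tree on $P$, with $\psi_j=0$ at dummy leaves. Let $h_A=\gamma_{J_A}$ at internal nodes and $h_A=h$ at leaves. Put $\Delta_A=h_A-h_{A^+}$, with $\Delta_P=h_P$ at the root. For every leaf $j$ we have $h=\sum_{A\ni j}\Delta_A$. Padding with zero rows gives

$$
\mathbb E[h\,\psi_P\psi_{\bar P}^\top]=\sum_A\Gamma_A,\qquad\Gamma_A=\mathbb E[\Delta_A\,\psi_A\psi_{\bar P}^\top].
$$

Let $\pi_A=\mathbb P(\Delta_A\ne0)$, $V=2^{D+1}$ and $M=2^bV$. Note that $|\Delta_A|\le2$.

*Internal nodes.* The protocol partitions the inputs into at most $2^b$ product sets across the cut $(A,\bar A)$, and $\Delta_A$ is constant on each. Consider one such set $E\times E'$, of probability $\pi>0$. Since $\bar P\subseteq\bar A$,

$$
\mathbb E[\mathbf 1_{E\times E'}\,\psi_A\psi_{\bar P}^\top]=\pi\,v\,v'^\top,\qquad v=\mathbb E[\psi_A\mid E],\quad v'=\mathbb E[\psi_{\bar P}\mid E'].
$$

By (3), $|v||v'|\le\frac12(|v|^2+|v'|^2)\le\ln(1/\pi)$. Summing over the sets where $\Delta_A\ne0$ and using (4) gives

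$$
\|\Gamma_A\|_*\le2\pi_A\ln M+2/V .
$$

*Leaves.* If $A=\{j\}$, then $\Gamma_A$ has one row. By (3) and (4),

$$
\|\Gamma_A\|_*\le\sup_{|u|=1}\mathbb E\big[\mathbf 1_{\Delta_A\ne0}\big(\psi_j^2+\langle u,\psi_{\bar P}\rangle^2\big)\big]\le8\pi_A\ln\frac2{\pi_A}\le8\pi_A\ln M+\frac8V .
$$

*Summation.* Let $F=(D+1)\binom D{<T}$. If $\Delta_A\ne0$, then $A$ is the root, or $J_A\ne J$, or $J_{A^+}\ne J$. On the event of Lemma 2, at most $1+3F$ nodes qualify. The complementary event adds at most $1$ to the expected count. Hence

$$
\sum_A\|\Gamma_A\|_*\le8(3F+2)\ln M+8,
$$

which proves (7).

Finally, suppose $\ln K\le\alpha D^2$ for a fixed $0<\alpha\le\frac14$, and take $T=\lceil\sqrt\alpha\,D\rceil$. Then

$$
K^{2/T}\binom D{<T}\le e^{2\sqrt\alpha D}\big(e/\sqrt\alpha\big)^{\sqrt\alpha D}\le n^{C\sqrt\alpha\ln(1/\alpha)}, \tag{8}
$$

and $\ln^7(nK)=O(\ln^{14}n)$. If $K=n^{o(\log n)}$, this applies for every $\alpha$ once $n$ is large, so the whole factor is $n^{o(1)}$. ∎

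### A.4 Proof of Theorem 2

We use the following case of the inequality of Brascamp and Lieb (1976): a probability density $e^{-\Phi}$ on $\mathbb R^n$, with $\Phi$ twice continuously differentiable and $\nabla^2\Phi\succeq I$, has covariance at most $I$.

Let $r$ be an affine gate and $p_k=\mathbb Er_k$. Let $v_k$ and $\Sigma_k$ be the mean and covariance of the Gaussian measure reweighted by $r_k/p_k$. Since $\ln r_k$ is smooth and concave, $\Sigma_k\preceq I$. Thus

$$
\mathbb E[r_k\,(XX^\top-I)]=p_kv_kv_k^\top-p_k(I-\Sigma_k)
$$

is a difference of positive semidefinite matrices. The left sides sum to zero because $\sum_kr_k=1$. Taking traces and using (3),

$$
\sum_kp_k\operatorname{tr}(I-\Sigma_k)=\sum_kp_k|v_k|^2\le2\sum_kp_k\ln\frac1{p_k}\le2\ln K .
$$

Every gated function with an affine gate therefore has $\|\mathbb E[h(XX^\top-I)]\|_*\le4\ln K$. Deleting the diagonal at most doubles the nuclear norm. Lemma 1 with $\Lambda=8\ln K$ finishes the proof. ∎

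### A.5 Proof of Theorem 3

Put $s=\lfloor\ln^2K\rfloor$ and $t=\varepsilon/8$.

**One gate.** Let $z$ be a standard Gaussian vector of dimension at most $s$. Consider

$$
q(z)=\sum_a\beta_a(z_a^2-1),\qquad\beta_a\ge0,\qquad\sum_a\beta_a^2=1 .
$$

Then $\bar\beta=\sum_a\beta_a\le\sqrt s\le\ln K$, and $\mathbb Eq^4=12+48\sum_a\beta_a^4\le60$.

Let $v(z)=(\sqrt{2t\beta_a}\,z_a)_a$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{K-1}$, and set

$$
Y(z)=\frac1{K-1}\sum_{k<K}e^{\langle\xi_k,v(z)\rangle-t\bar\beta},\qquad\hat q=\frac2t\cdot\frac{Y-1}{Y+1}.
$$

This is the output of an affine gate with $K$ constant experts. The first $K-1$ have value $2/t$, and the last has value $-2/t$ and score $0$. The band has width $4/t$.

For fixed $z$, the ratio $Y/e^{tq}$ has mean $1$ and variance at most $e^{|v(z)|^2}/(K-1)$. Since $4t\beta_a\le\frac12$,

$$
\mathbb E_ze^{|v(z)|^2}=\prod_a(1-4t\beta_a)^{-1/2}\le e^{4t\bar\beta}\le\sqrt K .
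$$

For $y,y'>0$ we have $\big|\frac{y'-1}{y'+1}-\frac{y-1}{y+1}\big|\le2|y'/y-1|$. Some choice of the $\xi_k$ therefore gives

$$
\Big\|\hat q-\frac2t\tanh\frac{tq}2\Big\|_2\le\frac4t\cdot\frac{K^{1/4}}{\sqrt{K-1}}\le\frac\varepsilon2,
$$

where we used $K\ge(10/\varepsilon)^8$. From $|\tanh y-y|\le y^2$ we also get

$$
\Big\|\frac2t\tanh\frac{tq}2-q\Big\|_2\le\frac{t\sqrt{60}}2\le\frac\varepsilon2 .
$$

Hence $\|\hat q-q\|_2\le\varepsilon$.

**All gates.** Diagonalize $H$, so that $f_H=\frac12\sum_a\lambda_a(z_a^2-1)$, where the $z_a$ are independent standard Gaussians and linear in $x$. Treat the positive and negative eigenvalues separately. Sort each class by decreasing magnitude and cut it into consecutive groups of size $s$, the last possibly smaller.

Within a class, the Euclidean norm of each group after the first is at most $1/\sqrt s$ times the $\ell_1$ norm of the preceding group. Writing $\lambda_I$ for the vector of eigenvalues in group $I$,

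$$
\sum_I|\lambda_I|\le2\|H\|_F+\frac{\|H\|_*}{\sqrt s}\le2\Big(\|H\|_F+\frac{\|H\|_*}{\ln K}\Big).
$$

There are at most $n$ groups, so we can assign each to a different feature. For group $I$, use the gate above with its experts scaled by $\pm|\lambda_I|/2$. Its width is $16|\lambda_I|/\varepsilon$. Unused features get zero experts. This gives the stated bound on $W$.

The errors of different groups are independent. After their means are absorbed into $\omega_0$, the total squared error is at most

$$
\frac{\varepsilon^2}4\sum_I|\lambda_I|^2=\frac{\varepsilon^2}4\|H\|_F^2\le\varepsilon^2\|f_H\|_2^2 .\qquad∎
$$
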